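# Linear Programming Inference under Shape Restrictions Is Nearly Optimal at Every Function: with an Application to Regression Kink Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Kato, Sasaki and Ura (2021) impose shape restrictions through linear programming in order to shorten nonparametric confidence intervals. We show that a linear program can deliver essentially all the shortening that any method can. The restrictions may place arbitrary pointwise bounds on a derivative of any order, add a smoothness bound, and link the two sides of a cutoff by arbitrary convex constraints. The program uses $O(\log n)$ bin means and controls size in finite samples. For levels, derivatives, jumps and kinks, each endpoint is within a factor $C\sqrt{\log\log n}$ of the best valid bound tailored to the true regression function. For simultaneous bands the factor is $C\sqrt{\log n}$. No procedure improves the order of either factor over this family of restrictions.

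**Keywords:** linear programming, shape restriction, adaptive inference, local modulus of continuity, regression kink design.

**JEL Classification:** C12, C14, C21

## 1 Introduction

A shape restriction can be very informative at one regression function and useless at another. A researcher who imposes one would therefore like a confidence interval that is as short as possible at the function that generated the data. Chiang, Kato, Sasaki and Ura (2021, henceforth CKSU) optimize the parameter over a polyhedron cut out by sample moments and shape restrictions, and they prove asymptotic size control. Their results leave open whether such a program uses the information in the restrictions efficiently.

The question is especially relevant to their application, the regression kink design (RKD; Card, Lee, Pei and Weber, 2015). There the parameter is a difference of two boundary derivatives. The restrictions differ on the two sides, are linked at the kink, and are combined with a bound on approximation error.

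This paper answers the question for a broad family of restrictions with a scalar regressor. Our benchmark is the best upper confidence bound that is valid under the restrictions and is designed with knowledge of the true function. We prove that a linear program based on geometrically spaced bins attains this benchmark up to a factor of order $\sqrt{\log\log n}$. The guarantee holds for each endpoint separately, and its constant does not depend on where or how the shape restrictions bind.

The length of honest intervals has been studied extensively. Donoho (1994), Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018) characterize it by moduli of continuity. The last of these papers constructs one-sided intervals that are optimal at a function or subclass chosen in advance. Kwon and Kwon (2020) and Dodin (2021) incorporate shape restrictions in minimax intervals for discontinuities and kinks. Dümbgen (2003), Armstrong (2015) and Datta, Mukherjee and Sen (2024) obtain adaptive rates under monotonicity or convexity.

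The confidence region we use is not new. It is a thinned version of the multiresolution region of Davies and Kovac (2001), which Davies, Kovac and Meise (2009) combine with shape and smoothness restrictions by linear programming. See also Hengartner and Stark (1995) and Freyberger and Horowitz (2015). Our contribution is the efficiency theorem.

The closest earlier result is due to Cai, Low and Xia (2013), from whom we take the idea of a benchmark at each function. They treat the value of a monotone or convex function at an interior point, with a separate construction for each class. They attain the optimal two-sided expected length up to a constant, which we do not improve. We cover all derivative orders, two-sided and location-dependent bounds, shape combined with smoothness, boundary derivatives, and restrictions across a cutoff, all with one procedure.

The proof works as follows. A function that passes the bin tests can be far from the truth in $L^2$, so it need not be hard to distinguish from the truth. We show that a fixed fraction of its deviation in the parameter can be reproduced by another function that obeys all the restrictions and is close to the truth in $L^2$. Every valid procedure must allow for this second function. The argument never computes a modulus of continuity or selects a bandwidth.

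Section 2 describes the method. Section 3 gives the main result, and Section 4 shows that it is sharp. Section 5 treats the RKD, and Section 6 concludes. Proofs are in the appendix.

Throughout, $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. copies of $(Y,X)$, with $n\ge2$ and $g_0(x)=E[Y\mid X=x]$. We fix $\alpha\in(0,1/2)$. The norm $\|\cdot\|_2$ is taken with respect to Lebesgue measure, and $|D|$ is the length of an interval $D$.

## 2 Inference Method

Let $\mathcal Z\subset[0,1]$ be a finite set of known breakpoints that includes $0$ and $1$. We call the open intervals between consecutive breakpoints *pieces*. Each piece has an order $s\ge1$. Some pieces may be designated *smooth*, and these also have an order $r>s$ and a constant $M>0$. All of these objects may vary across pieces. Let $\bar r$ be the largest of the orders.

**Assumption 1 (Restrictions).** The function $g_0$ belongs to the class $\mathcal G$ of functions $g$ with the following properties.

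(a) On each piece, $g$ is continuous and its distributional derivative $g^{(s)}$ is a finite signed measure satisfying
$$\underline a(x)\,dx\le g^{(s)}(dx)\le\overline a(x)\,dx .$$
Here $\underline a$ and $\overline a$ are known integrable functions, and either or both bounds may be omitted.

(b) On each smooth piece, $g^{(r-1)}$ is Lipschitz with constant $M$.

(c) The vector of one-sided derivatives of $g$ at the breakpoints lies in a known convex set. The vector includes the orders $0,\dots,s-1$, or $0,\dots,r-1$ on smooth pieces.

(d) $|g|\le B$ for a known $B>0$.

Part (a) includes monotonicity, convexity and their higher-order versions. It also includes bounds on marginal effects that vary with $x$, and the smoothness classes $|g^{(s)}|\le M$. Part (c) includes continuity at a cutoff and sign restrictions on jumps.

Sign restrictions on several consecutive derivatives are covered too. If $g^{(s)}$ has a sign, then $g^{(s-1)}$ is monotone, so a sign restriction on it only involves the ends of the piece. The same reasoning then applies to $g^{(s-2)}$, and so on.

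**Assumption 2 (Sampling).** $X$ has a density on $[0,1]$ with values in $[p_0,p_1]\subset(0,\infty)$. For a known $\sigma>0$, $E[\exp\{t(Y-g_0(X))\}\mid X]\le\exp(\sigma^2t^2/2)$ for all $t\in\mathbb R$.

The density need not be known or smooth, and the errors may be heteroskedastic.

Let $\mathcal W\subset[0,1]$ be a nonempty set of points of interest. Let $\Theta$ consist of the functionals $\theta(g)$ that, for some $w\in\mathcal W$, are linear combinations of one-sided derivatives of $g$ at the points of $\mathcal Z\cup\{w\}$. The admissible orders are those in (c). A finite $\mathcal W$ corresponds to intervals and $\mathcal W=[0,1]$ to bands.

Fix an integer $m\ge1$. Our bins are the dyadic intervals $D=[i2^{-j},(i+1)2^{-j})\subset[0,1]$ with
$$|D|\ge1/n\qquad\text{and}\qquad\operatorname{dist}(D,\mathcal Z\cup\mathcal W)\le m|D| .$$
Let $k$ be the number of bins. Then $k$ is of order $\log n$ for a fixed finite $\mathcal W$, and $k<2n$ always. Let $n_D$ be the number of observations in $D$, and set $cv=\sigma\sqrt{2\log(2k/\alpha)}$. The data enter through the linear inequalities
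$$\Big|\sum_{i:X_i\in D}\{Y_i-g(X_i)\}\Big|\le cv\sqrt{n_D}\qquad\text{for every bin }D.\tag{1}$$
The confidence interval is $[-\widehat U(-\theta),\widehat U(\theta)]$, where
$$\widehat U(\theta)=\sup\{\theta(g):g\in\mathcal G\text{ satisfies (1)}\}.\tag{2}$$
When the set in (c) is a polyhedron, (2) is a linear program in $g$. Section 5 gives a finite-dimensional implementation.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\alpha$,
$$-\widehat U(-\theta)\le\theta(g_0)\le\widehat U(\theta)\qquad\text{for all }\theta\in\Theta.$$

## 3 Length Control

Let $P_g$ be the law of the sample when $X$ has its true distribution and $Y\mid X\sim N(g(X),\sigma^2)$. Call a statistic $U$ *valid* for $\theta$ if $P_g(U\ge\theta(g))\ge1-\alpha$ for every $g\in\mathcal G$. The benchmark at $f\in\mathcal G$ is the smallest attainable median excess,
$$e_n(f,\theta)=\inf\big\{t\ge0:\ P_f(U\le\theta(f)+t)\ge1/2\text{ for some valid }U\big\},$$
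with $\inf\emptyset=\infty$. The competitor $U$ may be designed for the particular $f$, $\theta$ and distribution of $X$. It has to be valid only under Gaussian errors, and it need not be computable.

For $\gamma\in(0,1)$, let $\mathcal G_\gamma$ consist of the members of $\mathcal G$ that satisfy (b) with $(1-\gamma)M$ and (d) with $(1-\gamma)B$. No slack is required in (a) or (c).

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $m\ge600\bar r^2$, and $g_0\in\mathcal G_\gamma$. With probability at least $1-\alpha-1/k$,
$$0\le\widehat U(\theta)-\theta(g_0)\le\frac C\gamma\sqrt{\log k}\;e_n(g_0,\theta)\qquad\text{for all }\theta\in\Theta.\tag{3}$$
The constant $C$ depends only on $\bar r$, the number of pieces, $\alpha$, $p_0$, $p_1$ and $B/\sigma$.

Replacing $\theta$ by $-\theta$ gives the same guarantee for the lower endpoint. The loss is of order $\sqrt{\log\log n}$ for intervals. For $\mathcal W=[0,1]$ we obtain simultaneous bands for $g_0$ and its derivatives. At every point, including the boundary, they are within order $\sqrt{\log n}$ of the best *pointwise* bound.

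The constant does not depend on $g_0$, $\underline a$, $\overline a$, $M$ or the convex set in (c), so all of these may change with $n$. The proof also allows $\sigma$ to be replaced by an estimate $\hat\sigma$, at the cost of the probability that $\hat\sigma\notin[\sigma,2\sigma]$.

Theorem 2 rests on a deterministic result. In it, $h$ stands for the difference between a feasible point of (2) and the truth. All that we use from (1) is that $h$ is small *somewhere* in each bin.

**Theorem 3.** Let $h$ be continuous on $[0,\ell]$, and let $\mu=h^{(s)}$ be a finite signed measure on $(0,\ell)$. In the *smooth case*, suppose also that $h^{(r-1)}$ is $M$-Lipschitz for some $r>s$. Otherwise set $r=s$. Write $d(x)=\min(x,\ell-x)$ and $\eta=1/(300r^2)$. Suppose that, for some $\varepsilon,\tau>0$,

(H1) $\|h\|_\infty\le\varepsilon\tau^{-1/2}$;

(H2) for each $x\in(0,\ell)$ there is $y$ with $|y-x|\le\eta d(x)$ and $|h(y)|\le\varepsilon d(x)^{-1/2}$.

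Then there is a continuous function $H$ that coincides with $h$ near $0$ and near $\ell$ and satisfies
$$H^{(s)}=\varphi\mu\ \text{ with }0\le\varphi\le C,\qquad\|H\|_2\le C\varepsilon,\qquad\|H\|_\infty\le C\varepsilon\tau^{-1/2}.$$
In the smooth case, $H^{(r-1)}$ is also $CM$-Lipschitz. The constant $C$ depends only on $s$ and $r$.

The form of $H^{(s)}$ is what preserves the restrictions. If $h=g-f$ and $\lambda\le1/C$, then the $s$-th derivative of $f+\lambda H$ is a pointwise convex combination of those of $f$ and $g$. Note also that the $L^2$ bound does not grow with the number of scales between $\tau$ and $\ell$.

## 4 Sharpness of the Logarithmic Factors

The factor $\sqrt{\log k}$ is a cost of not knowing $g_0$. It is incurred by every procedure, whether or not it is a linear program.

**Theorem 4.** Let $X$ be uniform and $\sigma=B=1$. There is $c>0$ for which the following hold.

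(i) Let $\mathcal G$ impose continuity at $1/2$ and convexity on each side of it, and let $\theta(g)=g'(\tfrac12+)-g'(\tfrac12-)$. For every sequence of valid bounds $U_n$ there are $f_n\in\mathcal G_{1/2}$ such that
$$\liminf_nP_{f_n}\left(\frac{U_n-\theta(f_n)}{e_n(f_n,\theta)}\ge c\sqrt{\log\log n}\right)\ge1-\alpha .$$

(ii) Let $\mathcal G$ impose that $g$ is nondecreasing on $[0,1]$, and let $\theta_w(g)=g(w)$. There are $f_n\in\mathcal G_{1/2}$ and finite sets $\mathcal W_n$ such that every sequence of upper bands $U_n(\cdot)$ with simultaneous coverage $1-\alpha$ over $\mathcal G$ satisfies
$$\liminf_nP_{f_n}\left(\max_{w\in\mathcal W_n}\frac{U_n(w)-f_n(w)}{e_n(f_n,\theta_w)}\ge c\sqrt{\log n}\right)\ge1-\alpha .$$

In both parts the denominators are positive and finite for large $n$.

Part (i) adapts to kinks the argument by which Armstrong (2015) found an iterated logarithm for a monotone function at a boundary.

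## 5 Application to Regression Kink Design

Suppose that a known policy $T(\cdot)$ has a kink at $\bar x\in(0,1)$, and write $\Delta(g)=g'(\bar x+)-g'(\bar x-)$. The sharp RKD estimand is $\Delta(g_0)/\Delta(T)$, so it suffices to bound $\Delta(g_0)$.

In their study of unemployment insurance, CKSU assume that $g_0$ is continuous at $\bar x$ and nonincreasing to its right. In place of their bounds on sieve error, we assume $|g_0''|\le M$ on each side and $|g_0|\le B$. This is Assumption 1 with $\mathcal Z=\{0,\bar x,1\}$, $s=1$ and $r=2$.

**Algorithm.**

1. Take an integer $N\ge M\sqrt n/\min(\sigma,B)$, and divide each side of $\bar x$ into $N$ equal cells.
2. Let $\beta$ consist of a level at $\bar x$ and a slope at each grid point, with separate left and right slopes at $\bar x$. Let $g_\beta$ be the continuous function with this level whose derivative interpolates these slopes linearly on each side.
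3. Impose $|g_\beta''|\le M$ on each cell, nonpositive slopes on the right, and $|g_\beta|\le2B$ at the grid points.
4. Form the bins with $\mathcal W=\{\bar x\}$. Impose (1) on $g_\beta$, with $n_DM/N$ added to its right side.
5. Minimize and maximize $\Delta(g_\beta)$.

For fixed $M$, these linear programs have $O(\sqrt n)$ variables and constraints. Only $O(\log n)$ constraints involve the data.

**Corollary 1.** For $\theta=\pm\Delta$, Theorems 1 and 2 hold for the endpoints produced by the Algorithm.

The efficiency guarantee lets a researcher interpret a wide interval: up to the factor in (3), no other valid method would do better under the same restrictions. The next result shows that the choice of restrictions matters a great deal.

**Proposition 1.** Fix $M$, $B$ and $\gamma$, and suppose Assumption 2 holds. There are $c,C>0$ such that the following hold for large $n$.

(i) Under the restrictions above, $e_n(f,\pm\Delta)\ge cn^{-1/5}$ for every $f\in\mathcal G_\gamma$.

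(ii) Suppose instead that $\mathcal G$ imposes convexity on both sides, with or without a smoothness bound. If $f\in\mathcal G$ has $|f''|\le a\le1$ on each side, then $e_n(f,\Delta)\le C(a^{3/5}n^{-1/5}+n^{-1/2})$.

The rate $n^{-1/5}$ is already available from the smoothness bound alone. Thus monotonicity on one side cannot improve the rate at any function in $\mathcal G_\gamma$. Curvature restrictions on both sides can take one endpoint all the way to the parametric rate. By Theorem 2, program (2) realizes this gain, up to $\sqrt{\log\log n}$, without knowing $a$.

It is important that (1) constrains many features of $g$. In the algorithm displayed in Section 5.1 of CKSU, the data constrain only the kink of the sieve function. The functions $t\min(x-\bar x,0)$, $t\in\mathbb R$, lie in their sieve and satisfy both of their restrictions. Every value of the kink is therefore compatible with the restrictions, and that algorithm, as displayed, returns the unrestricted interval.

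## 6 Conclusion

For the restrictions in Assumption 1, linear programming over logarithmically many bin means is nearly optimal function by function, and the remaining factor is unavoidable for individual endpoints.

Our results concern orders of magnitude. The constants, including the lower bound on $m$, are conservative, although coverage holds for every $m$. We have not determined whether the iterated logarithm can be removed throughout this family when only total length is evaluated. Shape restrictions on two nonconsecutive derivatives within one piece are also outside our framework in general.

# Appendix

## A Proofs for the Results in the Main Text

### A.1 Proof of Theorem 1

Condition on the $X_i$. By Assumption 2, $g_0$ violates the inequality for a given bin with probability at most $2\exp\{-cv^2/(2\sigma^2)\}=\alpha/k$. Hence $g_0$ is feasible in (2) with probability at least $1-\alpha$. ∎

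### A.2 Proof of Theorem 2

We use Theorem 3, which is proved in Section A.3, and the following standard two-point bound:
$$f,\tilde g\in\mathcal G,\quad\|\tilde g-f\|_2\le\frac{\sigma(1/2-\alpha)}{\sqrt{np_1}}\quad\Longrightarrow\quad\theta(\tilde g)-\theta(f)\le e_n(f,\theta).\tag{4}$$
Indeed, by Pinsker's inequality the total variation distance between $P_f$ and $P_{\tilde g}$ is at most $(1/2-\alpha)/2$. So any valid $U$ has $P_f(U\ge\theta(\tilde g))>1/2$, and this event meets every event of $P_f$-probability at least $1/2$.

Set $L=\log(2k/\alpha)$, $\eta=1/(300\bar r^2)$ and $\tau=32L/(np_0\eta)$. By the Chernoff bound, a bin with $|D|\ge\eta\tau/2$ has $n_D<np_0|D|/2$ with probability at most $\exp(-np_0|D|/8)\le k^{-2}$. We work on the event that this happens for no such bin and that $g_0$ satisfies (1). The event has probability at least $1-\alpha-1/k$, and on it the first inequality in (3) holds.

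Let $g$ satisfy (a)–(c), $|g|\le3B$, and (1) with $2cv$ in place of $cv$. This includes every feasible point of (2). Put $h=g-g_0$. Fix $\theta\in\Theta$ with its point $w$, and let $d(x)=\operatorname{dist}(x,\mathcal Z\cup\{w\})$. We verify (H1) and (H2) on each interval between consecutive points of $\mathcal Z\cup\{w\}$, with
$$\varepsilon=\max(2\sigma,4B)\sqrt\tau .$$

Since $|h|\le4B$, (H1) holds. So does (H2), with $y=x$, when $d(x)<\tau$.

If $d(x)\ge\tau$, take the dyadic interval $D\ni x$ with $\eta d(x)/2<|D|\le\eta d(x)$. It is a bin, because $m\ge2/\eta$ and $\eta\tau/2\ge1/n$. Also $n_D\ge np_0\eta d(x)/4$. The average of $h(X_i)$ over $D$ is therefore at most $3cv/\sqrt{n_D}\le\varepsilon d(x)^{-1/2}$ in absolute value. As $h$ is continuous on $D$, it equals this average at some $y\in D$. This proves (H2).

Apply Theorem 3 on each interval, with $2M$ in place of $M$, and join the resulting functions into one function $H$. Then
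$$\|H\|_2\le C\sigma\sqrt{L/n},\qquad\|H\|_\infty\le CB .$$
Let $\tilde g=g_0+\lambda H$ with $\lambda=c\gamma/\sqrt L$ and $c$ small. Near each point of $\mathcal Z\cup\{w\}$ we have $\tilde g=(1-\lambda)g_0+\lambda g$. Hence (c) holds, (a) and (b) hold locally around $w$, and
$$\theta(\tilde g)-\theta(g_0)=\lambda\{\theta(g)-\theta(g_0)\}.$$
Between these points, $\tilde g^{(s)}=(1-\lambda\varphi)g_0^{(s)}+\lambda\varphi g^{(s)}$ with $0\le\lambda\varphi\le1$, which gives (a). Parts (b) and (d) follow from $g_0\in\mathcal G_\gamma$ and the bounds on $H$. Thus $\tilde g\in\mathcal G$.

For small $c$, (4) applies and gives $\theta(g)-\theta(g_0)\le e_n(g_0,\theta)/\lambda$. Take the supremum over $g$ and use $L\le C\log k$. ∎

### A.3 Proof of Theorem 3

Here and in the proofs of Lemmas 1 and 2, $c$ and $C$ are positive constants depending only on $s$ and $r$. Dividing $h$ and $M$ by $\varepsilon$, we assume $\varepsilon=1$.

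**Scales.** In the smooth case, put $q=r-s$, $u=h^{(s)}$ and $b=M^{-2/(2r+1)}$. Otherwise put $b=0$.

In the smooth case, let $0<x\le\ell/2$. By (H2) there are $r$ points of $[x/2,x]$, at least $cx$ apart, at which $|h|\le Cx^{-1/2}$. Taylor's formula and polynomial interpolation at these points give
$$\sup_{[0,2x]}|h^{(i)}|\le Cx^{-i}(x^{-1/2}+Mx^r),\qquad0\le i\le r.\tag{5}$$
The same bound holds on $[\ell-2x,\ell]$.

Let $t=\max(\tau,b)$. If $\ell<8t$, take $H=h$. The $L^2$ bound follows from (H1) if $t=\tau$, and from (5) with $x=\ell/2$ if $t=b$.

Otherwise choose $J\ge2$ with $d_0:=2^{-J-1}\ell\in[t,2t)$, and put $N=2J$. Define $z_j=2^jd_0$ and $z_{N-j}=\ell-z_j$ for $0\le j\le J$, so that $z_J=\ell/2$. Let
$$d_j=d(z_j),\qquad E_j=[z_j-d_j/4,\,z_j+d_j/4],\qquad F_j=[z_j-d_j,\,z_j+d_j].$$
For $1\le j\le N$, let $I_j$ be the convex hull of $E_{j-1}\cup E_j$. The $E_j$ are disjoint, so each point lies in at most two $I_j$. For $1\le j\le J$ we have $F_j=[0,2d_j]$ and $I_j=[3d_j/8,5d_j/4]$.

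By (H1) if $t=\tau$, and by (5) if $t=b$,
$$|h|\le Cd_0^{-1/2}\quad\text{on }F_0\cup F_N.\tag{6}$$
In the smooth case, (5) and $d_j\ge b$ give
$$|u^{(i)}|\le CMd_j^{q-i}\quad\text{on }F_j,\qquad0\le i\le q.\tag{7}$$

**Polynomials.** Let $\Pi$ be the space of real polynomials of degree less than $s$. Factorization gives the following fact.

(P) If a point $x$ of an interval $F$ is at distance at least $\delta|F|$ from every complex root of $Q\in\Pi$, then $|Q(x)|\ge(1+1/\delta)^{1-s}\sup_F|Q|$.

For a finite signed measure $\nu$, define
$$K_x(y)=\frac{(x-y)^{s-1}}{(s-1)!}1\{y<x\},\qquad\pi(\nu)(x)=\int\frac{(x-y)^{s-1}}{(s-1)!}\,\nu(dy).$$
Then $\int K_x\,d\nu$ vanishes to the left of the support of $\nu$, and equals the polynomial $\pi(\nu)$ to its right.

For $P,Q\in\Pi$, put $\langle Q,P\rangle=\sum_{i=0}^{s-1}(-1)^iQ^{(i)}(x)P^{(s-1-i)}(x)$. This does not depend on $x$, is nondegenerate, and satisfies
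$$\langle Q,\pi(\nu)\rangle=\int Q\,d\nu.$$
Let $|P|_j$ be the $L^2(F_j)$ norm, and let $\|Q\|_{j,*}=\max\{\langle Q,P\rangle:|P|_j\le1\}$. By scaling and equivalence of norms on $\Pi$,
$$|P|_j\asymp d_j^{1/2}\sup_{F_j}|P|,\qquad\|Q\|_{j,*}\asymp d_j^{1/2-s}\sup_{F_j}|Q|.$$
For $j<J$, the $L^2$ norms of $P$ on $F_j$ and on $F_{j+1}\setminus F_j$ are comparable. Hence there is $\varrho=\varrho(s)<1$ such that
$$c\|Q\|_{j,*}\le\|Q\|_{j+1,*}\le\varrho\|Q\|_{j,*},\qquad0\le j<J.\tag{8}$$
The mirror image of (8) holds on the right half.

**Cutoffs.** Let $U\subset E_j$ be an interval with $|U|\ge cd_j$. A *cutoff on $U$* is a smooth nonincreasing function $\zeta$ that equals $1$ to the left of $U$ and $0$ to its right, with $|\zeta^{(i)}|\le Cd_j^{-i}$ for $i\le r$. Let $P^*\in\Pi$ be the Taylor polynomial of $h$ at $0+$, and put
$$h_\zeta(x)=P^*(x)+\int K_x\zeta\,d\mu,\qquad P_\zeta=P^*+\pi(\zeta\mu).$$
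Then $h_\zeta=h$ to the left of $U$, and $h_\zeta=P_\zeta$ to its right. Integration by parts yields
$$h_\zeta(x)=\zeta(x)h(x)+\frac{(-1)^s}{(s-1)!}\int_0^x\partial_y^s\big[(x-y)^{s-1}\zeta(y)\big]h(y)\,dy .$$
The integrand vanishes outside $U$, and $P_\zeta(x)$ is given by the last term with the integral taken over all of $U$. Therefore
$$\sup_{F_j}|h_\zeta-\zeta h|+\sup_{F_j}|P_\zeta|\le C\sup_U|h|.\tag{9}$$
Fix cutoffs $\zeta_0$ on $E_0$ and $\zeta_N$ on $E_N$, with polynomials $P_0$ and $P_N$. By (6) and (9), $|P_0|_0+|P_N|_N\le C$.

**Admissible measures.** For a compact interval $I\subset(0,\ell)$, let $\mathcal A(I)$ consist of the measures $\varphi\mu$, where $\varphi$ is Borel, $0\le\varphi\le1$, and $\varphi=0$ outside $I$. In the smooth case, we also require a density $v\in W^{q,\infty}(\mathbb R)$ with $\|v^{(q)}\|_\infty\le M$.

The set $\pi(\mathcal A(I))$ is convex and contains $0$. It is compact, by weak-* compactness of the set of $\varphi$ or, in the smooth case, by the Arzelà–Ascoli theorem. Define
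$$V_j(Q)=\max_{\nu\in\mathcal A(I_j)}\int Q\,d\nu\ \ge0 .$$
Suppose $\chi\ge0$ is smooth and supported in $I_j$, with $|\chi^{(i)}|\le Cd_j^{-i}$ for $0\le i\le r$. Then $c\chi\mu\in\mathcal A(I_j)$, by (7) and Leibniz's rule in the smooth case. Consequently
$$\int Q\chi\,d\mu\le CV_j(Q)\qquad\text{for all }Q\in\Pi.\tag{10}$$

We need two lemmas, proved in Appendix B. The first says that $h$ is small wherever $\mu$ offers little admissible mass of one sign.

**Lemma 1.** Let $A\subset E_j$ be a closed interval of length $d_j/(12s)$, and let $\varsigma\in\{-1,1\}$. Suppose that every $\nu\in\mathcal A(A)$ with $\varsigma\nu\ge0$ has $|\nu|(A)\le d_j^{1/2-s}$. Then $|h|\le Cd_j^{-1/2}$ on the middle fifth of $A$.

The second says that an attainable change of polynomial can be made without a large excursion.

**Lemma 2.** For every $P\in\pi(\mathcal A(I))$ there is $\nu\in\mathcal A(I)$ with $\pi(\nu)=P$ and $\sup_{x\in I}|\int K_x\,d\nu|\le C\sup_I|P|$.

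**Step 1: a dual inequality.** We claim that there is $C_0=C_0(s,r)$ such that, for all $Q_1,\dots,Q_N\in\Pi$,
$$\langle Q_N,P_N\rangle-\langle Q_1,P_0\rangle\le C_0\Big\{\sum_{j=1}^NV_j(Q_j)+\max_{1\le j<N}\|Q_{j+1}-Q_j\|_{j,*}\Big\}.\tag{11}$$
By positive homogeneity, it suffices to bound the left side by a constant when the expression in braces is at most $1$. In that case, summing the geometric series from (8) gives
$$\|Q_j-Q_1\|_{j,*}\le C\ \ (1\le j\le J),\qquad\|Q_{j+1}-Q_N\|_{j,*}\le C\ \ (J\le j<N),\qquad\|Q_N-Q_1\|_{J,*}\le C.\tag{12}$$

For $1\le j<N$, divide $E_j$ into $2s$ equal parts. The nonzero polynomials among $Q_1,Q_N$ have at most $2s-2$ roots in total. So the interior of some part contains the real part of none of these roots. Let $A_j$ be the middle third of that part. Let $\zeta_j$ be a cutoff on the middle fifth of $A_j$, and put $P_j=P_{\zeta_j}$. For $1\le j\le N$, the function $\chi_j=\zeta_j-\zeta_{j-1}$ is nonnegative and supported in $I_j$, and $P_j-P_{j-1}=\pi(\chi_j\mu)$.

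Let $\Lambda=\Lambda(s)$ be large. By (8), the indices $j\in\{1,\dots,J\}$ with $\|Q_1\|_{j,*}>\Lambda$ form a segment $\{1,\dots,a\}$, where $a=0$ is allowed. Fix $j$ in this segment. By (P) and (12),
$$|Q_1|\ge c\|Q_1\|_{j,*}\,d_j^{s-1/2}\ \text{ on }A_j,\qquad|Q_j-Q_1|\le Cd_j^{s-1/2}\ \text{ on }F_j.\tag{13}$$
For large $\Lambda$, it follows that $\varsigma Q_j\ge d_j^{s-1/2}$ on $A_j$ for some sign $\varsigma$. Since $V_j(Q_j)\le1$, Lemma 1 applies. Together with (9) and the bound on $P_0$, it gives
$$|P_j|_j\le C,\qquad0\le j\le a.\tag{14}$$
Now (10), (12) and (14) imply, for $1\le j\le a$,
$$\langle Q_1,P_j-P_{j-1}\rangle=\int Q_j\chi_j\,d\mu+\langle Q_1-Q_j,P_j-P_{j-1}\rangle\le CV_j(Q_j)+C.\tag{15}$$

We can afford the additive constant in (15) only a bounded number of times. Call $j$ *exceptional* if $Q_1$ has a complex root with modulus in $[d_j/4,2d_j]$. At most $4(s-1)$ indices in $\{1,\dots,a\}$ are exceptional.

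If $j$ is not exceptional, every root of $Q_1$ is at distance at least $d_j/8$ from $I_j$. The first bound in (13) then holds on all of $I_j$. For large $\Lambda$ we get $1/2\le Q_1/Q_j\le2$ on $I_j$. Moreover, the $i$-th derivatives of $Q_1$ and $Q_j$ on $F_j$ are bounded by $Cd_j^{-i}\inf_{I_j}|Q_j|$. So (10) applies with $\chi=\chi_jQ_1/Q_j$, and
$$\langle Q_1,P_j-P_{j-1}\rangle=\int Q_j\,\frac{\chi_jQ_1}{Q_j}\,d\mu\le CV_j(Q_j).$$
Summing this bound over the nonexceptional indices, and (15) over the exceptional ones, yields
$$\langle Q_1,P_a-P_0\rangle\le C.$$

On the right half, the indices $j\in\{J,\dots,N-1\}$ with $\|Q_N\|_{j,*}>\Lambda$ form a segment $\{a',\dots,N-1\}$, where $a'=N$ is allowed. Repeat the argument with $(Q_N,Q_{j+1},I_{j+1},\chi_{j+1})$ in place of $(Q_1,Q_j,I_j,\chi_j)$. It gives $|P_{a'}|_{a'}\le C$ and $\langle Q_N,P_N-P_{a'}\rangle\le C$.

It remains to bound $\langle Q_N,P_{a'}\rangle-\langle Q_1,P_a\rangle$. If $a=a'=J$, this equals $\langle Q_N-Q_1,P_J\rangle$, which is bounded by (12) and (14).

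Otherwise, one of $\|Q_1\|_{J,*}$ and $\|Q_N\|_{J,*}$ is at most $\Lambda$, so both are bounded by (12). Then $\|Q_1\|_{a,*}\le C$. This is immediate if $a=J$, and it follows from (8) and $\|Q_1\|_{a+1,*}\le\Lambda$ if $a<J$. Likewise $\|Q_N\|_{a',*}\le C$. Both pairings are therefore bounded, which proves (11).

**Step 2: separation.** Consider the set of vectors
$$\big(C_0\pi(\nu_j)-R_j+R_{j-1}\big)_{j=1}^N\in\Pi^N,$$
where $\nu_j\in\mathcal A(I_j)$, $R_0=P_0$, $R_N=P_N$, and $R_1,\dots,R_{N-1}\in\Pi$ satisfy $\sum_{j=1}^{N-1}|R_j|_j\le C_0$. This set is compact and convex. Its support function at $(Q_1,\dots,Q_N)$ is the right side of (11) minus the left side, and so is nonnegative. The set therefore contains $0$. That is, there are $\nu_j$ and $R_j$ with
$$R_j-R_{j-1}=C_0\pi(\nu_j),\qquad\sum_{j=0}^N|R_j|_j\le C.\tag{16}$$
By Lemma 2, we may choose the $\nu_j$ so that in addition
$$\sup_{x\in I_j}\Big|\int K_x\,d\nu_j\Big|\le Cd_j^{-1/2}\big(|R_{j-1}|_{j-1}+|R_j|_j\big).\tag{17}$$

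**Step 3: construction of $H$.** Define
$$H(x)=h_{\zeta_0}(x)+C_0\sum_{j=1}^N\int K_x\,d\nu_j+h(x)-h_{\zeta_N}(x).$$
To the left of $E_0$, $H=h$. To the right of $E_N$, $H=P_0+(R_N-R_0)+h-P_N=h$. Also
$$H^{(s)}=\zeta_0\mu+C_0\sum_j\nu_j+(1-\zeta_N)\mu=\varphi\mu,\qquad0\le\varphi\le1+2C_0.$$
The function $H$ is continuous; when $s=1$ this holds because $\mu$ has no atoms. In the smooth case, (7) and the definition of $\mathcal A(I_j)$ show that $H^{(r-1)}$ is $CM$-Lipschitz.

Put $z_{N+1}=\ell$. For $x\in[0,\ell)$ we can write
$$\begin{aligned}H(x)={}&\sum_{j=0}^NR_j(x)1\{z_j\le x<z_{j+1}\}+\big[h_{\zeta_0}(x)-P_0(x)1\{x\ge z_0\}\big]+\big[h(x)-h_{\zeta_N}(x)\big]\\&+\sum_{j=1}^N\Big[C_0\int K_x\,d\nu_j-(R_j-R_{j-1})(x)1\{x\ge z_j\}\Big].\end{aligned}$$
We bound the terms separately.

- The $j$-th term of the first sum is supported in $F_j$ and bounded by $Cd_j^{-1/2}|R_j|_j$.
- The next two terms are supported in $F_0$ and $F_N$, respectively. They are bounded by $Cd_0^{-1/2}$, by (6) and (9).
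- The $j$-th term of the last sum is supported in $I_j$ and bounded by a constant multiple of the right side of (17).

The triangle inequality and (16) now give $\|H\|_2\le C$ and $\|H\|_\infty\le Cd_0^{-1/2}\le C\tau^{-1/2}$. ∎

### A.4 Proof of Theorem 4

We use two further lemmas, also proved in Appendix B.

**Lemma 3.** Let $X$ be uniform, $\sigma=1$ and $N=N_n\to\infty$. Suppose $h_1,\dots,h_N$ take values in $[0,1]$ and satisfy $n\int h_ih_j\le\frac18\,2^{-|i-j|/2}\log N$. Then the total variation distance between $P_f$ and $N^{-1}\sum_jP_{f+h_j}$ tends to zero, uniformly in $f$.

**Lemma 4.** Suppose Assumption 2 holds and all members of $\mathcal G$ are convex on each side of $\bar x$. Let $n^{-1/2}\le t\le\min(\bar x,1-\bar x)$. Let $f\in\mathcal G$ satisfy $|f''|\le a$ on $(\bar x-t,\bar x)$ and on $(\bar x,\bar x+t)$. Then, for $n\ge n_0$,
$$e_n(f,\Delta)\le C\{at+(nt^3)^{-1/2}\},$$
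where $C$ and $n_0$ depend only on $\alpha$, $\sigma$ and $p_0$.

*Part (i).* Let $N=\lfloor\frac12\log_2n\rfloor$. For $1\le j\le N$, put
$$t_j=2^{-j},\qquad a_j=\Big(\frac{\log N}{8nt_j^3}\Big)^{1/2},\qquad h_j(x)=a_j\big(t_j-|x-\tfrac12|\big)_+ .$$
For large $n$, all $h_j$ lie in $\mathcal G_{1/2}$, and $\theta(h_j)=-2a_j$. For $i\le j$ we have $\int h_ih_j\le a_it_i\,a_jt_j^2$, so Lemma 3 applies with $f=0$.

Validity gives $P_0(U_n\ge0)\ge1-\alpha$. Hence, for some $j$,
$$P_{h_j}\big(U_n-\theta(h_j)\ge2a_j\big)\ge1-\alpha-o(1).$$
Lemma 4 with $a=0$ gives $e_n(h_j,\theta)\le C(nt_j^3)^{-1/2}\le Ca_j/\sqrt{\log N}$. The benchmark is positive by (4) with $\tilde g=(1-\delta)h_j$ and small $\delta$. Take $f_n=h_j$.

*Part (ii).* Let $N=\lfloor n^{1/4}\rfloor$ and $w_j=(j-1)/N$. Let $f_n$ equal $(j-1)/(2N)$ on the plateau $[w_j,w_j+1/(2N)]$ and then rise linearly to $j/(2N)$ at $j/N$, for $1\le j\le N$. Put $a=\frac14\sqrt{N\log N/n}$. Let $h_j$ equal $a$ on the $j$-th plateau, fall linearly to $0$ across the adjacent ramps, and vanish elsewhere.

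For large $n$ we have $a\le1/(2N)$, so $f_n+h_j\in\mathcal G$. Also $\int h_j^2\le3a^2/(2N)$ and $\int h_jh_{j+1}\le a^2/(2N)$, while the other products vanish. Thus Lemma 3 applies.

The event $\max_j\{U_n(w_j)-f_n(w_j)\}\ge a$ has probability at least $1-\alpha$ under every $P_{f_n+h_j}$. It therefore has probability at least $1-\alpha-o(1)$ under $P_{f_n}$.

On the other hand, take the mean of $Y$ over the $j$-th plateau and add $\Phi^{-1}(1-\alpha)$ conditional standard deviations, with the value $\infty$ if the plateau is empty. By monotonicity this bound is valid for $\theta_{w_j}$. It shows that $e_n(f_n,\theta_{w_j})\le C\sqrt{N/n}\le Ca/\sqrt{\log n}$. Positivity follows from (4) with $\tilde g=f_n+\delta h_j$. Take $\mathcal W_n=\{w_1,\dots,w_N\}$. ∎

### A.5 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Let $\beta_0$ consist of the level and grid slopes of $g_0$. Then $\Delta(g_{\beta_0})=\Delta(g_0)$ and $\|g_{\beta_0}-g_0\|_\infty\le M/N\le B$. So $\beta_0$ satisfies Step 3, and it satisfies Step 4 whenever $g_0$ satisfies (1). This proves coverage.

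Conversely, every feasible $g_\beta$ satisfies (a)–(c) and $|g_\beta|\le2B+M/(8N^2)\le3B$. Since $n_DM/N\le\sigma\sqrt{n_D}\le cv\sqrt{n_D}$, it also satisfies (1) with $2cv$. Section A.2 bounds $\theta(g)-\theta(g_0)$ for all such functions. ∎

*Proposition 1.* For (i), let $b=n^{-1/5}$ and $\psi(z)=z(1+z)^21\{-1\le z\le0\}$. For small $c$ and large $n$, the functions $f\pm cb^2\psi((\cdot-\bar x)/b)$ lie in $\mathcal G$ and satisfy the distance condition in (4). They change $\Delta$ by $\mp cb$.

For (ii), apply Lemma 4 with $t=\min\{\bar x,1-\bar x,(na^2)^{-1/5}\}$. ∎

## B Proofs for the Auxiliary Lemmas

In the smooth case, Lemmas 1 and 2 use a covering argument of Calderón–Zygmund type. Let $|w^{(q)}|\le1$, and let $\Gamma$ be a large constant depending only on $s$ and $r$. Call $O=(x-\rho,x+\rho)$ *balanced* if $\sup_O|w|=\Gamma\rho^q$. On such an interval, $w$ is within $\rho^q$ of its Taylor polynomial of degree $q-1$, and their derivatives differ by at most $\rho^{q-1}$. For large $\Gamma$, equivalence of norms for polynomials therefore gives two facts.

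(B1) $|w'|\le C\Gamma\rho^{q-1}$ on $O$.

(B2) Every subinterval of $O$ of length $\rho/2$ contains an interval of length $c\rho$ on which $|w|\ge c\Gamma\rho^q$.

A *bump* on an interval of length comparable to $\rho$ is a nonnegative smooth function supported there, with $q$-th derivative bounded by $1$. Its height is a suitably small constant times $\rho^q$, and its integral is comparable to $\rho^{q+1}$. We also use the fact that a cover of a compact set by bounded open intervals has a finite subcover in which each point is covered at most twice.

### B.1 Proof of Lemma 1

Replacing $h$ by $-h$ if necessary, assume $\varsigma=1$. Map $A$ affinely onto $[0,1]$ and multiply $h$ by $d_j^{1/2}$. We keep the notation $h,\mu,u,M$ for the rescaled objects, which have these properties:

- Nonnegative admissible measures on $[0,1]$ have mass at most $1$.
- By (H2), every point of $[0,1]$ is within $1/(20s)$ of a point where $|h|\le2$.
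- In the smooth case, $w=u/M$ satisfies $|w^{(q)}|\le1$ and, by (7), $|w|\le C$ on $[0,1]$.

For $0\le i\le s$, choose $y_i$ within $1/(20s)$ of $1/4+i/(2s)$ with $|h(y_i)|\le2$. The divided difference of $h$ at these points equals $\int S\,d\mu$, where $S$ is a positive multiple of the B-spline with knots $y_0,\dots,y_s$ (de Boor, 2001, Chapter IX). The knots are separated, so
$$\Big|\int S\,d\mu\Big|\le C.$$
The function $S$ vanishes outside $[y_0,y_s]$ and is positive inside. On the first and last knot intervals it is a multiple of $(y-y_0)^{s-1}$ and $(y_s-y)^{s-1}$, respectively. By compactness of the set of possible knots,
$$S(y)\asymp\min(y-y_0,\,y_s-y)^{s-1}\quad\text{on }(y_0,y_s).\tag{18}$$
We claim that
$$\int S\,d\mu_+\le\frac14\int S\,d|\mu|+C.\tag{19}$$
Outside the smooth case this is immediate, because the restriction of $\mu_+$ to $[0,1]$ is admissible.

In the smooth case, take $\Gamma\ge10^q\sup_{[0,1]}|w|$. By continuity, each $x\in[y_0,y_s]$ with $w(x)\ne0$ is the center of a balanced interval $O\subset[0,1]$ with $\rho\le1/10$. By (18), $S\ge c\sup_OS$ on $[x+\rho/2,x+\rho]$ if $x$ is in the left half of $[y_0,y_s]$, and on $[x-\rho,x-\rho/2]$ otherwise. So (B2) gives
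$$\int_OS|w|\ge c\Gamma\rho^{q+1}\sup_OS.$$

Cover a compact set $E\subset[y_0,y_s]\cap\{w\ne0\}$ by finitely many such intervals, with overlap at most two. Fix a small $\delta>0$ and split the intervals into two groups.

If $\sup_Ow_+\le\delta\Gamma\rho^q$, then $\int_OSw_+\le C\delta\int_OS|w|$. Choose $\delta=\delta(s,r)$ so that these intervals together contribute at most $\frac14\int S|w|$.

On each remaining interval, (B1) provides a bump $v_O\le w_+$, supported in $O$, with $\int v_O\ge c\rho^{q+1}\ge c\int_OSw_+$. The density $\frac M2\sum_Ov_O$ is nonnegative and admissible, so its mass is at most $1$. These intervals therefore contribute at most $C/M$.

Multiplying by $M$ and taking the supremum over $E$ proves (19).

Since $\int S\,d|\mu|=2\int S\,d\mu_+-\int S\,d\mu$, it follows that $\int S\,d|\mu|\le C$. By (18), $|\mu|([2/5,3/5])\le C$. On $[2/5,3/5]$, the function $h$ is therefore within $C$ of a polynomial in $\Pi$. This interval contains $s$ points, at least $1/(10s)$ apart, at which $|h|\le2$. Hence the polynomial is bounded there by $C$, and so is $h$. ∎

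### B.2 Proof of Lemma 2

The argument is in the spirit of the Markov–Stieltjes inequalities (Karlin and Studden, 1966). By scaling, assume $|I|=1$. If $P=0$, take $\nu=0$.

Otherwise, let $\lambda\ge1$ be the largest number with $\lambda P\in\pi(\mathcal A(I))$, and choose $\nu\in\mathcal A(I)$ with $\pi(\nu)=\lambda P$. The point $\lambda P$ is on the boundary of this compact convex set. So there is $Q\in\Pi$ with $\sup_I|Q|=1$ such that $\nu$ maximizes $\int Q\,d\nu$ over $\mathcal A(I)$. We claim that
$$\int|Q|\,d|\nu|\le C\int Q\,d\nu=C\lambda\langle Q,P\rangle\le C\lambda\sup_I|P|.\tag{20}$$
Only the first inequality needs proof. Outside the smooth case, the restriction of $\nu$ to a positive set of the measure $Q\nu$ is admissible. Maximality then forces $Q\nu\ge0$, and the inequality follows.

In the smooth case, write the density of $\nu$ as $Mw$. Since $w$ is bounded on $\mathbb R$, each point with $w\ne0$ is the center of a balanced interval. Choose finitely many such intervals $O$, with overlap at most two, that carry at least half of $\int|Qw|$.

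By (B2) and (P), each $O$ contains an interval of length $c\rho$ on which $|w|\ge c\Gamma\rho^q$ and $|Q|\ge c\sup_O|Q|$. Place a bump below $|w|$ on this interval and give it the sign of $Q$. Let $\tilde w$ be half the sum of these signed bumps. Then
$$|\tilde w|\le|w|,\qquad|\tilde w^{(q)}|\le1,\qquad\int Q\tilde w\ge c\int|Qw| .$$
The density $M(w+\tilde w)/2$ lies between $0$ and $Mw$ and is admissible. Maximality gives $\int Q\tilde w\le\int Qw$, which proves (20).

Let $\xi_1,\dots,\xi_p$, with $p\le s-1$, be the complex roots of $Q$, and let $y_i$ be the point of $I$ nearest to $\xi_i$. For $y\in I$,
$$|y-\xi_i|\ge\max\{|y-y_i|,\operatorname{dist}(\xi_i,I)\},\qquad\sup_{y'\in I}|y'-\xi_i|\le1+\operatorname{dist}(\xi_i,I).$$
Since $|y-y_i|\le1$ and $\sup_I|Q|=1$, it follows that $|Q(y)|\ge2^{-p}\prod_i|y-y_i|$ on $I$.

Fix $x\in I$. The function $K_x$ has bounded weak derivatives on $I$ up to order $s-1\ge p$. Let $L_x\in\Pi$ be its Hermite interpolant at $y_1,\dots,y_p$, with $L_x=0$ if $p=0$. Newton's formula and its remainder give
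$$\sup_I|L_x|\le C,\qquad|K_x(y)-L_x(y)|\le C\prod_i|y-y_i|\le C|Q(y)|\quad(y\in I).$$
By (20),
$$\Big|\int K_x\,d\nu\Big|\le\lambda|\langle L_x,P\rangle|+C\int|Q|\,d|\nu|\le C\lambda\sup_I|P| .$$
The measure $\nu/\lambda$ has the required properties. ∎

### B.3 Proof of Lemma 3

Let $\mathcal L_j=dP_{f+h_j}/dP_f$. Since $e^z\le1+2z$ on $[0,1]$,
$$E_f[\mathcal L_i\mathcal L_j]=\Big(\int_0^1e^{h_ih_j}\Big)^n\le\exp\big(\tfrac14\,2^{-|i-j|/2}\log N\big).$$
At most $3N^{3/2}$ pairs have $|i-j|\le\sqrt N$, and each contributes at most $N^{1/4}$. All other pairs contribute at most $1+o(1)$, uniformly. Thus $E_f(N^{-1}\sum_j\mathcal L_j-1)^2\to0$, which implies the claim. ∎

### B.4 Proof of Lemma 4

Compute the sample means of $(X,Y)$ over $(\bar x,\bar x+t/3)$ and over $(\bar x+2t/3,\bar x+t)$. Let $\hat s_+$ be the slope of the line through these two points. Define $\hat s_-$ from the reflected intervals on the left.

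For $g\in\mathcal G$, the function $g(x)-g'(\bar x+)x$ is nondecreasing on the right, and $g(x)-g'(\bar x-)x$ is nonincreasing on the left. Under $P_g$ and conditionally on the $X_i$, the difference $\hat s_+-\hat s_-$ is therefore normal, with mean at least $\Delta(g)$ and a known standard deviation $\hat v$. Hence
$$U=\hat s_+-\hat s_-+\Phi^{-1}(1-\alpha)\hat v$$
is valid, where we set $U=\infty$ if one of the four intervals is empty.

Under $P_f$, the conditional bias is at most $Cat$. With probability tending to one, uniformly in $t\ge n^{-1/2}$, each interval contains at least $np_0t/6$ observations, and then $\hat v\le C(nt^3)^{-1/2}$. Thus
$$U-\Delta(f)\le C\{at+(nt^3)^{-1/2}\}$$
with probability at least $\Phi(1)-o(1)$, which exceeds $1/2$ for large $n$. ∎
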